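\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\PUN{\mathcal{PU}_n}
\def\cH{\mathcal{H}} \def\cS{\mathcal{S}} \def\cP{\mathcal{P}_n}
\def\cD{\mathcal{D}} \def\cA{\mathcal{A}} \def\cC{\mathcal{C}}
\def\cM{\mathcal{M}} \def\cL{\mathcal{L}} \def\cX{\mathcal{X}}
\def\TT{\mathbb{T}} \def\ZZ{\mathbb{Z}} \def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}} \def\KK{\mathbb{K}} \def\FF{\mathbb{F}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bC{\mathbf{C}}
\def\bD{\mathbf{D}} \def\bE{\mathbf{E}} \def\bF{\mathbf{F}}
\def\bG{\mathbf{G}} \def\bI{\mathbf{I}} \def\bM{\mathbf{M}}
\def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}} \def\bR{\mathbf{R}}
\def\bS{\mathbf{S}} \def\bU{\mathbf{U}} \def\bV{\mathbf{V}}
\def\bW{\mathbf{W}} \def\bX{\mathbf{X}} \def\bY{\mathbf{Y}}
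\def\bZ{\mathbf{Z}} \def\bPi{\mathbf{\Pi}}
\def\rH{\mathrm{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Normal Form and a Finite Description of the Qubit Clifford Hierarchy in the Projective Unitary Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Clifford hierarchy on $m$ qubits as a nested family of codebooks in the projective unitary group $\PUN$, $n=2^m$. The generalized semi-Clifford conjecture, which proposed a description of its gates, is known to be false for $m\ge5$. We prove a normal form that holds for every $m$ and every level. Up to a phase, each gate is a product $\bG\bD\bC$, where $\bC$ is a Clifford gate, $\bD$ is diagonal of $2$-power order, and $\bG$ is unitary with entries in $2^{-m}\ZZ[i]$. We deduce that, for each fixed $m$, the whole hierarchy is a finite union of cosets, each consisting of one gate multiplied by all elements of $2$-power order in a torus of commuting Pauli rotations. For fixed $m$ and all large $k$, the cardinality of level $k$ is a polynomial in $2^k$ of degree $n-1$, and all but a fraction $O(2^{-kn/4})$ of its gates are generalized semi-Clifford. The thresholds and implied constants depend on $m$ and are not explicit. As an application, the products of $l$ hierarchy gates of unrestricted level have a closure of positive Haar measure if and only if $l\ge n+1$.
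\end{abstract}

\begin{IEEEkeywords}
Projective unitary group, Clifford hierarchy, generalized semi-Clifford gates, Galois conjugation, cardinality, distortion.
\end{IEEEkeywords}

\section{Introduction}

Fault-tolerant quantum computation needs non-Clifford gates, and these are usually taken from the Clifford hierarchy. Its gates can be implemented by teleportation~\cite{GC}, and its levels constrain the logical operations that topological stabilizer codes can protect~\cite{BK}. The first two levels are the Pauli and Clifford groups. The higher levels are not groups, and their recursive definition says little about which gates they contain.

In~\cite{YBT}, sets of hierarchy gates are treated as codebooks in the projective unitary group $\PUN$ and compared with packing and distortion bounds. For one qubit, it is observed numerically that the distortion reaches a floor as the level grows, whereas products of low-level gates keep improving. In~\cite{TM}, the closure of the single-qubit hierarchy is identified as a union of eighteen circles, and its covering radius is computed. The single-qubit gates are completely classified~\cite{ZCC,dSL1}. For $m$ qubits, the underlying question is what new gates appear when the level is raised, and how many.

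The diagonal gates of every level are determined in~\cite{CGK}. In~\cite{ZCC}, it is conjectured that every hierarchy gate is generalized semi-Clifford, i.e., a permutation times a diagonal matrix, up to Clifford gates on both sides. This holds for $m\le2$~\cite{ZCC}, for $m=3$~\cite{WZ}, at level three~\cite{BS,PRTC}, and at level four~\cite{MSD,WZ}. The conjecture is disproved in~\cite{dSL2}, and counterexamples exist whenever both $m$ and the level are at least five~\cite{WZ}. To our knowledge, no description covering all levels has been established for $m\ge4$. The growth rate of the levels has also been open. With $n=2^m$ fixed, the diagonal gates give $\Omega(2^{k(n-1)})$ gates at level $k$, while a packing argument based on the separation bound of~\cite{Bao} gives $O(2^{k(n^2-1)})$.

We prove the following results for every number $m$ of qubits.
\begin{itemize}
\item Up to a phase, every hierarchy gate is $\bG\bD\bC$, with $\bC$ Clifford, $\bD$ diagonal of $2$-power order, and $\bG$ a unitary such that $n\bG$ has Gaussian integer entries (Theorem~\ref{thm:normal}). Thus $\bG$ comes from a finite list that does not depend on the level.
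\item The hierarchy is exactly a finite union of cosets of the $2$-power torsion subgroups of tori of commuting Pauli rotations. Above some level $k_0(m)$, each level arises from the previous one by taking square roots in these tori (Theorem~\ref{thm:cosets}).
\item For fixed $m$ and large $k$, the cardinality of level $k$ is a polynomial in $2^k$ of degree $n-1$ (Theorem~\ref{thm:count}). The fraction of its gates that are not generalized semi-Clifford is $O(2^{-kn/4})$ (Theorem~\ref{thm:typical}). In this sense, the conjecture of~\cite{ZCC} is asymptotically true.
\end{itemize}
The first result is explicit. The thresholds and constants in the other two depend on $m$ and are not explicit. As a consequence, the floor seen in~\cite{YBT} persists for products of up to $n$ hierarchy gates, while $n+1$ factors suffice to approximate a neighborhood of the identity.

The normal form is obtained by comparing a gate with its Galois conjugates. This comparison is used in~\cite{WZ} for $m\le4$, under the hypothesis that the gate conjugates all Pauli matrices to generalized semi-Clifford gates. There it is shown that one particular Galois conjugate differs from the gate by a diagonal factor, up to Clifford gates. Our new step is to use two automorphisms at once. This forces commutativity for every $m$, with no semi-Clifford hypothesis.

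Section~\ref{sec:prelim} collects notation and the known results that we use. The normal form is proved in Section~\ref{sec:normal}, and the coset description in Section~\ref{sec:geometry}. Section~\ref{sec:count} treats cardinalities and typical gates, Section~\ref{sec:dist} gives the consequences for distance and distortion, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Projective Unitary Group}

Throughout, $m\ge1$ and $n=2^m$. Implied constants may depend on $m$. The group $\PUN$ consists of the $n\times n$ unitary matrices modulo phases, and has dimension $n^2-1$. We use the same symbol for a matrix and its class. Equations in Section~\ref{sec:normal} are equations of matrices.

As in~\cite{YBT}, we use the bi-invariant chordal metric
\begin{equation}
d(\bU,\bV)=\sqrt{1-\tfrac1n\left|\Tr(\bU^\rH\bV)\right|}.
\end{equation}
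A closed set $\cC\subset\PUN$ has covering radius $\max_\bU d(\bU,\cC)$ and distortion $\mathbb{E}[d^2(\bU,\cC)]$, where $\bU$ is Haar distributed.

\subsection{Pauli and Clifford Gates}

The Pauli group $\cP$ consists of the matrices $i^e\bX^a\bZ^b$ with $e\in\ZZ$ and $a,b\in\FF_2^m$. The Clifford group is its normalizer. Up to phases, it is generated by the CNOT gate, the phase gate, and $e^{i\pi/4}$ times the Hadamard gate. We may and will represent every Clifford gate by a unitary with entries in $\ZZ[i,\frac12]$.

Let $\cA$ be the algebra of diagonal matrices. A \emph{stabilizer algebra} is an algebra $\bC^\rH\cA\bC$ with $\bC$ Clifford. There are $\prod_{j=1}^m(2^j+1)$ of them. We use two elementary facts.
\begin{itemize}
\item[(P1)] A linear space of mutually commuting matrices that is invariant under conjugation by $\cP$ lies in a stabilizer algebra.
\item[(P2)] A stabilizer algebra is invariant under conjugation by $\cP$, and is spanned by the Pauli conjugates of any one of its rank-one projectors.
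\end{itemize}
For (P1), note that the matrices $\bX^a\bZ^b$ form a basis of joint eigenvectors for the conjugation action, with distinct characters. An invariant space is therefore spanned by the Pauli matrices it contains, and commuting Pauli matrices are diagonalized by a common Clifford gate. Fact (P2) is clear for $\cA$ and is preserved by Clifford conjugation.

\subsection{The Clifford Hierarchy}

Let $\cH_1$ be the image of $\cP$ in $\PUN$, and define
\begin{equation}
\cH_{k+1}=\{\bU\in\PUN \mid \bU\bP\bU^\rH\in\cH_k\ \ \forall\,\bP\in\cP\}.
\end{equation}
The hierarchy is $\cH=\bigcup_k\cH_k$. The levels are nested and invariant under multiplication by Pauli gates on either side. For $k\ge2$, they are also invariant under multiplication by Clifford gates~\cite{ZCC}. A gate is \emph{generalized semi-Clifford} if it equals $\bC_1\bPi\bD\bC_2$ with $\bC_1,\bC_2$ Clifford, $\bPi$ a permutation matrix, and $\bD$ diagonal.

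Let $\TT\subset\PUN$ be the group of diagonal gates, and put $\cD_k=\cH_k\cap\TT$. An element of $\TT$ can be written uniquely as $\diag(e^{2\pi i f(x)})_{x\in\{0,1\}^m}$, where
\[
f(x)=\sum_{\emptyset\ne J\subset\{1,\dots,m\}}\theta_J\prod_{j\in J}x_j,\qquad \theta_J\in\RR/\ZZ.
\]
By~\cite{CGK}, for $k\ge m$ it lies in $\cD_k$ if and only if $2^{k+1-|J|}\theta_J=0$ for all $J$. Write $\cS[N]$ for the elements of order dividing $N$ in an abelian group $\cS$, and $\cS[2^\infty]=\bigcup_r\cS[2^r]$. Then, for $k\ge m$, the set $\cD_k$ is a group with
\begin{equation}\label{eq:diag}
\TT[2^{k+1-m}]\subset\cD_k,\quad \cD_{k+1}=\{\bD\in\TT\mid \bD^2\in\cD_k\}.
\end{equation}

\subsection{Roots of Unity and Tori}

Let $\zeta_N=e^{2\pi i/N}$ and $\KK=\bigcup_r\QQ(\zeta_{2^r})$. For an integer $t\equiv1\pmod 4$, let $\sigma_t$ be the automorphism of $\KK$ that raises every $\zeta_{2^r}$ to the power $t$. It fixes $\QQ(i)$, and we apply it to matrices entrywise. Modulo $2^r$, the number $5$ generates all residues congruent to $1$ modulo $4$. Hence the fixed field of $\sigma_5$ is exactly $\QQ(i)$.

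A \emph{dyadic rotation} is a matrix of $2$-power order in a stabilizer algebra. It has the form $\bS=\bC^\rH\bD\bC$, where $\bC$ has entries in $\QQ(i)$ and the diagonal entries of $\bD$ are $2$-power roots of unity. Therefore
\begin{equation}\label{eq:galois}
\sigma_t(\bS)=\bS^t\quad\text{for every dyadic rotation }\bS.
\end{equation}

A \emph{torus} in $\PUN$ is a closed connected abelian subgroup, possibly trivial. It is a \emph{Pauli torus} if it lies in $\bC^\rH\TT\bC$ for a Clifford gate $\bC$, in which case its dimension is at most $n-1$. A subset of a torus is \emph{Zariski dense} if no nonzero finite linear combination of characters vanishes on it.

Laurent's theorem~\cite{Laurent} states that the Zariski closure of any set of torsion points in $(\mathbb{C}^\times)^r$ is a finite union of cosets of algebraic subtori. Taking the irreducible components and their compact parts gives the following form.
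\begin{itemize}
\item[(L)] Every set $Z$ of torsion points in a torus is covered by finitely many cosets $z_j\cS_j$ of subtori, where $z_j\in Z$ and $z_j^{-1}Z\cap\cS_j$ is Zariski dense in $\cS_j$.
\end{itemize}

\section{Normal Form of Hierarchy Gates}\label{sec:normal}

In this section, we first bound the denominators of a hierarchy gate, and then show that its irrational part is a single dyadic rotation. The field of definition in the first lemma is known~\cite{WZ}, and a similar squaring argument is used for controlled gates in~\cite{AW}.

\begin{lemma}\label{lem:integral}
Let $k\ge2$, and let $\bU=(U_{ab})$ be a unitary matrix in $\cH_k$. Then $n^2\,U_{ab}\overline{U_{a'b'}}\in\ZZ[\zeta_{2^k}]$ for all $a,b,a',b'$.
\end{lemma}
\begin{IEEEproof}
Let $\bP,\bQ$ be Hermitian Pauli matrices, and put $\bV=\bU\bP\bU^\rH\bQ\in\cH_{k-1}$. Both $\bU\bP\bU^\rH$ and $\bQ$ square to $\bI$, so $\bQ\bV\bQ=\bV^{-1}$. Hence
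\[
\bV^r\bQ\bV^{-r}\bQ=\bV^{2r}\qquad(r\in\ZZ).
\]
Each squaring thus lowers the level, and $\bV^{2^{k-2}}\in\cH_1$. One more application of the identity gives $\bV^{2^{k-1}}=\pm\bI$. It follows that $\bV^{2^k}=\bI$, so
\begin{equation}\label{eq:trace}
\Tr(\bU\bP\bU^\rH\bQ)\in\ZZ[\zeta_{2^k}].
\end{equation}
Now $U_{ab}\overline{U_{a'b'}}=\Tr\big(\bU|b\rangle\langle b'|\bU^\rH|a'\rangle\langle a|\big)$. Each of the two matrix units is a linear combination of Hermitian Pauli matrices with coefficients in $\frac1n\ZZ[i]$. The claim follows from~\eqref{eq:trace}.
\end{IEEEproof}

The next lemma passes a factorization from the matrices $\bA\bP\bA^{-1}$ to $\bA$ itself.

\begin{lemma}\label{lem:descent}
Let $\bA$ be an invertible matrix over $\KK$. Suppose that for every $\bP\in\cP$,
\[
\bA\bP\bA^{-1}=\bF_\bP\bS_\bP,
\]
where $\bF_\bP$ has entries in $\QQ(i)$ and $\bS_\bP$ is a dyadic rotation. Then there is a dyadic rotation $\bS$ such that $\bA\bS^{-1}$ is a scalar multiple of a matrix over $\QQ(i)$.
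\end{lemma}
\begin{IEEEproof}
Put $\bW_\bP=\bA\bP\bA^{-1}$ and
\[
\bE_\bP=\bA^{-1}\bS_\bP^4\bA,\qquad \bR=\bA^{-1}\sigma_5(\bA).
\]
By~\eqref{eq:galois}, $\sigma_t(\bW_\bP)=\bW_\bP\bS_\bP^{t-1}$. Taking $t=5$ and $t=9$ gives
\begin{align}
\bA^{-1}\sigma_5(\bW_\bP)\bA&=\bP\bE_\bP,\label{eq:five}\\
\bA^{-1}\sigma_9(\bW_\bP)\bA&=\bP\bE_\bP^2.\label{eq:nine}
\end{align}

\emph{The $\bE_\bP$ are commuting dyadic rotations.}
The left-hand sides of~\eqref{eq:five} and~\eqref{eq:nine} are multiplicative in $\bP$. For $\bP,\bQ\in\cP$ and $\bM=\bQ^{-1}\bE_\bP\bQ$, this gives
\[
\bE_{\bP\bQ}=\bM\bE_\bQ,\qquad \bE_{\bP\bQ}^2=\bM^2\bE_\bQ^2.
\]
So $(\bM\bE_\bQ)^2=\bM^2\bE_\bQ^2$, which means that $\bE_\bQ$ commutes with $\bM$. It then commutes with $\bE_{\bP\bQ}$. Since $\bP$ and $\bQ$ are arbitrary, the $\bE_\bP$ generate an abelian group. This group is invariant under Pauli conjugation, because $\bM=\bE_{\bP\bQ}\bE_\bQ^{-1}$. By (P1), its span lies in a stabilizer algebra. Each $\bE_\bP$ has $2$-power order, and is therefore a dyadic rotation.

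\emph{$\bR$ commutes with every $\bE_\bP$.}
Both $\bE_\bP$ and $\bA\bE_\bP\bA^{-1}=\bS_\bP^4$ are dyadic rotations. Computing $\sigma_5(\bA\bE_\bP\bA^{-1})$ in two ways by~\eqref{eq:galois}, we get
\[
\bA\bE_\bP^5\bA^{-1}=\sigma_5(\bA)\,\bE_\bP^5\,\sigma_5(\bA)^{-1}.
\]
Thus $\bR$ commutes with $\bE_\bP^5$. It also commutes with $\bE_\bP$, which is a power of $\bE_\bP^5$.

\emph{$\bR$ is a multiple of a dyadic rotation.}
Since $\sigma_5$ fixes $\bP$, the left-hand side of~\eqref{eq:five} equals $\bR\bP\bR^{-1}$. Hence
\begin{equation}\label{eq:conjR}
\bP^{-1}\bR\bP=\bE_\bP\bR.
\end{equation}
By the previous two steps, the Pauli conjugates of $\bR$ commute with each other. So $\bR$ lies in a stabilizer algebra, by (P1). Choose a power of two $N$ with $\bE_\bP^N=\bI$ for all $\bP$. Raising~\eqref{eq:conjR} to the power $N$ shows that $\bR^N$ commutes with $\cP$. Thus $\bR^N=\kappa^N\bI$ for some $\kappa\ne0$, and $\bR/\kappa$ is a dyadic rotation.

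Taking fourth roots of its eigenvalues, we find a dyadic rotation $\bS$ with $\bS^4=\bR/\kappa$. Then
\[
\sigma_5(\bA\bS^{-1})=\bA\bR\bS^{-5}=\kappa\,\bA\bS^{-1}.
\]
All ratios of nonzero entries of $\bA\bS^{-1}$ are fixed by $\sigma_5$, so they lie in $\QQ(i)$.
\end{IEEEproof}

\begin{theorem}\label{thm:normal}
Let $m\ge1$ and $k\ge2$. Every unitary matrix $\bU$ in $\cH_k$ can be written as
\begin{equation}\label{eq:normal}
\bU=\lambda\,\bG\bD\bC,
\end{equation}
where $|\lambda|=1$, $\bC$ is a Clifford gate, $\bD$ is diagonal with $\bD^{2^k}=\bI$, and $\bG$ is unitary with entries in $\frac1n\ZZ[i]$. In particular,
\begin{equation}\label{eq:explicit}
|\cH_k|\le(2n+1)^{2n^2}\,|\cH_2|\;2^{k(n-1)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We use induction on $k$. For $k=2$, take $\bG=\bD=\bI$. Let $k\ge3$. Multiplying $\bU$ by the complex conjugate of a nonzero entry gives a matrix $\bA$ over $\KK$, by Lemma~\ref{lem:integral}.

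For $\bP\in\cP$, the induction hypothesis gives
\[
\bA\bP\bA^{-1}=\bU\bP\bU^\rH=\lambda'\bG'\bD'\bC'.
\]
The determinant of $\bG'\bC'$ is an element of $\ZZ[i,\frac12]$ of modulus one, and is thus a unit of this ring. The units are the numbers $i^e(1+i)^j$, so the determinant is a power of $i$. Taking determinants in the display shows that $\lambda'^{\,n}$, and hence $\lambda'$, is a $2$-power root of unity. Lemma~\ref{lem:descent} therefore applies with $\bF_\bP=\bG'\bC'$ and $\bS_\bP=\lambda'\bC'^{\rH}\bD'\bC'$.

Write the resulting dyadic rotation as $\bS=\bC^\rH\bD\bC$. Then $\bU\bC^\rH=\mu\bB\bD$ for a scalar $\mu$ and a matrix $\bB$ over $\QQ(i)$. By changing $\mu$, we may assume that the first diagonal entry of $\bD$ is $1$. As $\ZZ[i]$ is a principal ideal domain, we may also assume that the entries of $\bB$ lie in $\ZZ[i]$ and generate the unit ideal. Then $\bB\bB^\rH=c\,\bI$, where $c=|\mu|^{-2}$ is a positive integer.

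Lemma~\ref{lem:integral}, applied to $\bU\bC^\rH\in\cH_k$, gives
\begin{equation}\label{eq:entries}
\frac{n^2}{c}\,B_{ab}\overline{B_{a'b'}}\;D_{bb}\overline{D_{b'b'}}\in\ZZ[\zeta_{2^k}].
\end{equation}
Every column of $\bB$ is nonzero. So each $D_{bb}$ is a root of unity in $\QQ(\zeta_{2^k})$, and $\bD^{2^k}=\bI$.

Equation~\eqref{eq:entries} also shows that all the numbers $(n^2/c)B_{ab}\overline{B_{a'b'}}$ are algebraic integers. The products $B_{ab}\overline{B_{a'b'}}$ generate the unit ideal, so $c$ divides $n^2$. Thus $c=2^j$ with $j\le2m$, and $\bG=(1+i)^{-j}\bB$ is unitary. Since $n$ equals $(1+i)^{2m}$ up to a power of $i$, the entries of $n\bG$ lie in $\ZZ[i]$. This proves~\eqref{eq:normal}.

The real and imaginary parts of the entries of $n\bG$ are integers in $[-n,n]$. Up to a phase, there are $2^{k(n-1)}$ choices of $\bD$. This gives~\eqref{eq:explicit}.
\end{IEEEproof}

By~\cite{AGR}, every $m$-qubit unitary over $\ZZ[i,\frac12]$ has an exact Clifford+Toffoli circuit with at most one ancilla. So every hierarchy gate is implemented by a Clifford gate, one diagonal gate, and a Clifford+Toffoli circuit whose size is bounded in terms of $m$ alone. Theorem~\ref{thm:normal} does not assert that $\bG$ lies in the hierarchy.

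\section{Geometry of the Clifford Hierarchy}\label{sec:geometry}

Theorem~\ref{thm:normal} places the hierarchy inside finitely many cosets of Pauli tori:
\begin{equation}\label{eq:cover}
\cH\subset\bigcup_{\bG,\bC}\ \bG\bC\cdot(\bC^\rH\TT\bC)[2^\infty].
\end{equation}
We now refine this inclusion to an equality. For $\bV\in\cH$ and any torus $\cS\subset\PUN$, call the coset $\bV\cS$ \emph{admissible} if $\{\bS\in\cS\mid\bV\bS\in\cH\}$ is Zariski dense in $\cS$.

\begin{lemma}\label{lem:admissible}
Let $\bV\cS$ be admissible. Then $\cS$ is a Pauli torus. For every $\bP\in\cH_1$, the map
\[
\varphi_\bP(\bS)=\bV\,(\bP\bS\bP\bS^{-1})\,\bV^{-1}
\]
is a continuous homomorphism from $\cS$ to $\PUN$ with
\begin{equation}\label{eq:step}
(\bV\bS)\bP(\bV\bS)^{-1}=\bV\bP\bV^{-1}\,\varphi_\bP(\bS),
\end{equation}
and the coset $\bV\bP\bV^{-1}\varphi_\bP(\cS)$ is admissible.
\end{lemma}
\begin{IEEEproof}
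For each pair $\bG,\bC$ in~\eqref{eq:cover}, the set of $\bS\in\cS$ with $\bV\bS\in\bG\TT\bC$ is empty or a coset of the closed subgroup $\cS\cap\bC^\rH\TT\bC$. These finitely many sets cover a Zariski dense subset of $\cS$.

Suppose that all of the subgroups are proper. Then each of the cosets lies in the zero set of a function $\chi-c$, with $\chi$ a nontrivial character and $c$ a constant. The product of these functions is nonzero, since the characters of a torus span a ring of Laurent polynomials. This contradicts Zariski density. Hence $\cS\subset\bC^\rH\TT\bC$ for some $\bC$.

The abelian group $\bC^\rH\TT\bC$ is normalized by $\bP$, and $\bP^2=\bI$ in $\PUN$. So $\varphi_\bP$ is a homomorphism, and~\eqref{eq:step} follows by multiplying out. The left-hand side of~\eqref{eq:step} lies in $\cH$ whenever $\bV\bS$ does. A surjective homomorphism of tori preserves Zariski density, which gives the last claim.
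\end{IEEEproof}

\begin{lemma}\label{lem:levels}
Let $\bV\cS$ be admissible with $\bV\in\cH_j$, and put $\Lambda_k=\{\bS\in\cS\mid\bV\bS\in\cH_k\}$. For $k\ge j+m$, the set $\Lambda_k$ is a finite group, and
\begin{equation}\label{eq:lambda}
\cS[2^{k-j-m}]\subset\Lambda_k,\quad\Lambda_{k+1}=\{\bS\in\cS\mid\bS^2\in\Lambda_k\}.
\end{equation}
In particular, $|\Lambda_{k+1}|=2^{\dim\cS}|\Lambda_k|$ for these $k$, and $\bV\cS[2^\infty]\subset\cH$.
\end{lemma}
\begin{IEEEproof}
Let $w$ be a sequence of $j-1$ Pauli gates. Apply the maps $\bU\mapsto\bU\bP\bU^{-1}$ to $\bV\bS$ in succession, with $\bP$ running through $w$. By Lemma~\ref{lem:admissible}, the result is $\bQ_w\varphi_w(\bS)$, where $\varphi_w$ is a homomorphism from $\cS$ into $\bC_w^\rH\TT\bC_w$ for some Clifford gate $\bC_w$. Here $\bQ_w$ is the result for $\bS=\bI$, which is a Pauli gate because $\bV\in\cH_j$.

By definition, $\bV\bS\in\cH_k$ if and only if all these results lie in $\cH_{k-j+1}$. Since $k-j+1\ge m+1\ge2$, this level is invariant under Clifford multiplication. Hence
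\[
\Lambda_k=\bigcap_w\big\{\bS\in\cS\mid\bC_w\varphi_w(\bS)\bC_w^\rH\in\cD_{k-j+1}\big\}.
\]
So $\Lambda_k$ is a group, and~\eqref{eq:lambda} follows from~\eqref{eq:diag}. The group is finite by~\eqref{eq:explicit}. Finally, squaring maps $\cS$ onto itself with a kernel of order $2^{\dim\cS}$.
\end{IEEEproof}

\begin{theorem}\label{thm:cosets}
For every $m\ge1$, there are finitely many gates $\bV_1,\dots,\bV_r\in\cH$ and Pauli tori $\cS_1,\dots,\cS_r$ such that the hierarchy and its closure are
\begin{equation}\label{eq:union}
\cH=\bigcup_{j=1}^r\bV_j\,\cS_j[2^\infty],\qquad\overline{\cH}=\bigcup_{j=1}^r\bV_j\,\cS_j.
\end{equation}
Moreover, there are an integer $k_0=k_0(m)$ and finite subgroups $\Gamma_j\subset\cS_j$ such that, for all $k\ge k_0$,
\begin{equation}\label{eq:alllevels}
\cH_k=\bigcup_{j=1}^r\bV_j\,\big\{\bS\in\cS_j\mid\bS^{2^{k-k_0}}\in\Gamma_j\big\}.
\end{equation}
\end{theorem}
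\begin{IEEEproof}
For each pair $\bG,\bC$ in~\eqref{eq:cover}, apply (L) to
\[
Z=\{\bS\in(\bC^\rH\TT\bC)[2^\infty]\mid\bG\bC\bS\in\cH\}.
\]
Each resulting coset $z\cS$ gives an admissible coset $\bV\cS$ with $\bV=\bG\bC z$. All elements of $Z$ have $2$-power order, so $Z\cap z\cS\subset z\cS[2^\infty]$. Collecting these cosets over all $\bG,\bC$ gives $\cH\subset\bigcup_j\bV_j\cS_j[2^\infty]$. The reverse inclusion is part of Lemma~\ref{lem:levels}.

The formula for the closure follows because $\cS_j[2^\infty]$ is dense in $\cS_j$. Choose $k_0$ such that every $\bV_j$ lies in $\cH_{k_0-m}$, and let $\Gamma_j$ be the group $\Lambda_{k_0}$ of the $j$th coset. Iterating~\eqref{eq:lambda} gives~\eqref{eq:alllevels}.
\end{IEEEproof}

In particular, every hierarchy gate on $m$ qubits is the product of a gate of level at most $k_0(m)$, a diagonal hierarchy gate, and a Clifford gate. From now on, $\bV_j\cS_j$ denotes the admissible cosets constructed in this proof.

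\section{Cardinality and Typical Gates}\label{sec:count}

\subsection{Cardinality of the Levels}

For one qubit, $|\cH_k|=18\cdot2^k-48$ when $k\ge2$~\cite{dSL1,YBT}. A formula of this type holds for any number of qubits.

\begin{theorem}\label{thm:count}
For every $m\ge1$, there is a polynomial $f_m$ of degree $n-1$ with rational coefficients such that $|\cH_k|=f_m(2^k)$ for all sufficiently large $k$.
\end{theorem}
\begin{IEEEproof}
We apply inclusion--exclusion to the sets $\cH_k\cap\bV_j\cS_j$. A nonempty intersection of some of the cosets $\bV_j\cS_j$ is a coset of the intersection of the corresponding tori. It is therefore a finite disjoint union of cosets of a torus $\cS$, the identity component of that intersection.

Consider one of these cosets, and suppose that it contains a gate $\bV\in\cH$. For an index $j$ taking part in the intersection, write $\bV=\bV_j\bS_0$ with $\bS_0\in\cS_j$. By Lemma~\ref{lem:levels}, the set $\{\bS\in\cS_j\mid\bV_j\bS\in\cH\}$ is a group. It contains both $\bS_0$ and $\cS[2^\infty]$. So $\bV\cS[2^\infty]\subset\cH$, and $\bV\cS$ is admissible. By Lemma~\ref{lem:levels} again, $|\cH_k\cap\bV\cS|$ is a fixed rational multiple of $2^{k\dim\cS}$ for large $k$. Cosets that do not meet $\cH$ contribute zero.

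Hence $|\cH_k|$ is eventually a rational polynomial in $2^k$ of degree at most $n-1$. The degree is exactly $n-1$, since $|\cD_k|\ge2^{(k+1-m)(n-1)}$ by~\eqref{eq:diag}.
\end{IEEEproof}

\subsection{Generalized Semi-Clifford Gates}

Counterexamples to the conjecture of~\cite{ZCC} can occur only in cosets whose dimension is well below $n-1$.

\begin{lemma}\label{lem:large}
Let $\bV\cS$ be admissible with $\cS\subset\TT$, and suppose that $c=n-1-\dim\cS$ satisfies $c<n/4$. Then $\bV\cA\bV^\rH$ is a stabilizer algebra, and every element of $\bV\cS$ is generalized semi-Clifford.
\end{lemma}
\begin{IEEEproof}
Let $\cL$ be the space of functions $h:\FF_2^m\to\RR$ such that $\diag(e^{ith})\in\cS$ for all real $t$. It contains the constants and has codimension $c$. Write $\Delta_ah(x)=h(x+a)-h(x)$. For $a\ne0$ and $x\ne y$, consider the linear functional
\[
\ell_{a,x,y}(h)=\Delta_ah(x)-\Delta_ah(y).
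\]
It involves the values of $h$ at no more than four points, and the coefficient of $h(x)$ is $-1$ or $-2$.

The functionals of this form that vanish on $\cL$ are spanned by at most $c$ of them. Together they involve at most $4c<n$ points. Fix a point $x$ that is not involved. Then no $\ell_{a,x,y}$ vanishes on $\cL$. So, for every $a\ne0$, the functions $\Delta_ah$ with $h\in\cL$ separate $x$ from every other point. The unital algebra $\cA_a$ generated by the matrices $\diag(\Delta_ah)$, $h\in\cL$, therefore contains $|x\rangle\langle x|$.

Apply Lemma~\ref{lem:admissible} with $\bP=\bX^a$, and then apply it to the resulting admissible coset. It follows that $\varphi_{\bX^a}(\cS)$ is a Pauli torus. This torus consists of the gates $\bV\diag(e^{it\Delta_ah})\bV^\rH$ with $h\in\cL$. Differentiating in $t$ shows that $\bV\cA_a\bV^\rH$ lies in a stabilizer algebra $\cM_a$. All the $\cM_a$ contain the rank-one projector $\bV|x\rangle\langle x|\bV^\rH$. By (P2), they equal one algebra $\cM$.

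The algebra generated by all the $\cA_a$ is invariant under translations, because
\[
\Delta_ah(y+b)=\Delta_{a+b}h(y)-\Delta_bh(y).
\]
It contains $|x\rangle\langle x|$, so it is $\cA$. Hence $\bV\cA\bV^\rH\subset\cM$, with equality by dimension. Write $\cM=\bC^\rH\cA\bC$. Then $\bC\bV$ normalizes $\cA$, so it is a permutation matrix times a diagonal matrix. The same holds for $\bC\bV\bS$ with $\bS\in\cS$.
\end{IEEEproof}

\begin{theorem}\label{thm:typical}
Fix $m\ge1$.
\begin{enumerate}
\item As $k\to\infty$, the fraction of gates in $\cH_k$ that are not generalized semi-Clifford is $O(2^{-kn/4})$.
\item Let $p_m$ be the number of permutation matrices in $\cH$. Then $\overline{\cH}$ contains exactly $p_m\prod_{j=1}^m(2^j+1)^2$ cosets of $(n-1)$-dimensional tori. They are the sets $\bC_1\bPi\TT\bC_2$, with $\bC_1,\bC_2$ Clifford and $\bPi\in\cH$ a permutation matrix.
\end{enumerate}
\end{theorem}
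\begin{IEEEproof}
If $\cS_j\subset\bC^\rH\TT\bC$, then $(\bV_j\bC^\rH)(\bC\cS_j\bC^\rH)$ is an admissible coset whose torus lies in $\TT$. By Lemma~\ref{lem:large}, a gate that is not generalized semi-Clifford lies only in cosets with $\dim\cS_j\le n-1-n/4$. By Lemma~\ref{lem:levels}, these contain $O(2^{k(n-1-n/4)})$ gates of $\cH_k$. Theorem~\ref{thm:count} gives the first claim.

For the second claim, we first check that
\begin{equation}\label{eq:perm}
\bPi\TT\cap\cH\ne\emptyset\quad\Longrightarrow\quad\bPi\TT[2^\infty]\subset\cH
\end{equation}
for every permutation matrix $\bPi$ (cf.~\cite{Anderson}). Suppose that $\bPi\bD\in\cH_j$. Applying $j-1$ maps $\bU\mapsto\bU\bP\bU^{-1}$ to $\bPi\bD'$ gives a permutation matrix times a diagonal matrix, and the permutation does not depend on $\bD'\in\TT$. Taking $\bD'=\bD$ shows that it is some $\bX^a$. For $\bD'\in\TT[2^\infty]$, all the results lie in $\cH_1\TT[2^\infty]\subset\cH$. There are finitely many of them, so $\bPi\bD'\in\cH$.

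By~\eqref{eq:perm}, all the listed cosets lie in $\overline\cH$. Conversely, a torus is not a finite union of cosets of proper closed subgroups. So a coset of an $(n-1)$-dimensional torus inside $\overline\cH$ equals some $\bV_j\cS_j$. By Lemma~\ref{lem:large}, it has the form $\bC_1\bPi\TT\bC_2$, and $\bPi\in\cH$ by~\eqref{eq:perm}. The coset determines the stabilizer algebras $\bC_1\cA\bC_1^\rH$ and $\bC_2^\rH\cA\bC_2$. Once $\bC_1$ and $\bC_2$ are fixed for these two algebras, it also determines $\bPi$. This gives the stated number.
\end{IEEEproof}

For $m=1$, the number in the second claim is $2\cdot3^2$, and we recover the eighteen circles of~\cite{TM}.

\section{Minimum Distance and Codebook Distortion}\label{sec:dist}

\subsection{Minimum Distance}

In~\cite{YBT}, the minimum distances of $\cH_1$, $\cH_2$ and $\cD_k$ are computed. A separation of order $2^{-k}$ for the full level appears in~\cite{Bao}. The exact value follows from a short induction, which we include for completeness.

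\begin{proposition}\label{prop:distance}
For all $m,k\ge1$, the minimum distance of $\cH_k$ is $\sqrt{1-\cos(\pi/2^k)}$.
\end{proposition}
\begin{IEEEproof}
The value is attained by $\bI$ and $\diag(1,\zeta_{2^k})\otimes\bI_{n/2}$. It remains to show that $\frac1n|\Tr(\bU^\rH\bV)|\le\cos(\pi/2^k)$ for distinct $\bU,\bV\in\cH_k$. This is clear for $k=1$. For $k\ge2$, averaging over the $n^2$ Hermitian Pauli matrices gives
\[
\frac{|\Tr(\bU^\rH\bV)|^2}{n^2}=\mathbb{E}_\bP\,\frac1n\Tr\big(\bU\bP\bU^\rH\,\bV\bP\bV^\rH\big).
\]
The $\bP\in\cH_1$ with $\bU\bP\bU^\rH=\bV\bP\bV^\rH$ in $\PUN$ form a subgroup. If it is all of $\cH_1$, then $\bU^\rH\bV$ is a nontrivial Pauli gate and has trace zero. Otherwise it has index at least two. By induction, the average is then at most $\frac12+\frac12\cos(\pi/2^{k-1})=\cos^2(\pi/2^k)$.
\end{IEEEproof}

Together with Theorem~\ref{thm:count}, this shows that for fixed $m$ a level with $K$ gates has minimum distance $\Theta(K^{-1/(n-1)})$. The best codebooks of that cardinality achieve $\Theta(K^{-1/(n^2-1)})$, by the Gilbert--Varshamov and Hamming bounds of~\cite{YBT}. The full level has the same exponent as its diagonal part.

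\subsection{Products of Hierarchy Gates}

For $\cC\subset\PUN$, let $\cC^l$ be the set of products of $l$ elements of $\cC$.

\begin{corollary}\label{cor:products}
Fix $m\ge1$.
\begin{enumerate}
\item If $1\le l\le n$, the closure of $\cH^l$ has Haar measure zero. As $k\to\infty$, the covering radius and the distortion of $\cH_k^l$ converge to positive limits, with error $O(2^{-k})$.
\item If $l\ge n+1$, the closure of $\cH^l$ contains a neighborhood of the identity.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By compactness, the closure of $\cH^l$ is $\cX=(\overline\cH)^l$. By~\eqref{eq:union}, $\cX$ is a finite union of smooth images of tori of dimension at most $l(n-1)$. For $l\le n$, this is less than $n^2-1$. So $\cX$ is closed and has measure zero, and its covering radius and distortion are positive.

By~\eqref{eq:lambda}, every point of $\overline\cH$ is within distance $O(2^{-k})$ of $\cH_k$. Since $d$ is bi-invariant, every point of $\cX$ is within distance $O(2^{-k})$ of $\cH_k^l\subset\cX$. Hence $d(\bU,\cH_k^l)=d(\bU,\cX)+O(2^{-k})$ uniformly in $\bU$, which proves the first claim.

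The nontrivial Pauli gates can be partitioned into $n+1$ commuting classes of size $n-1$~\cite{BBRV}. The rotations generated by each class form a torus $\bC^\rH\TT\bC\subset\overline\cH$. The Lie algebra of $\PUN$ is the direct sum of the Lie algebras of these $n+1$ tori. By the inverse function theorem, their product contains a neighborhood of the identity. As $\bI\in\cH$, the second claim follows for all $l\ge n+1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We showed that, up to a phase, every gate of the $m$-qubit Clifford hierarchy is the product of a unitary over $2^{-m}\ZZ[i]$, a diagonal gate of $2$-power order, and a Clifford gate. For fixed $m$, this led to a description of all sufficiently high levels by finitely many cosets, in which raising the level only refines the angles of commuting Pauli rotations. The cardinality of level $k$ is eventually a polynomial in $2^k$ of degree $2^m-1$, and the proportion of generalized semi-Clifford gates tends to one.

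Several questions remain. Our proof gives no explicit bound on $k_0(m)$, and we do not know whether the factor $\bG$ in~\eqref{eq:normal} can always be chosen inside the hierarchy. The results do not decide whether all four-qubit hierarchy gates are generalized semi-Clifford, as conjectured in~\cite{WZ}. We also do not know whether products of $n+1$ hierarchy gates are dense in all of $\PUN$ for every $m$.

\end{document}
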